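\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in,letterpaper]{geometry}
\usepackage[round]{natbib}

\newcommand\vA{\boldsymbol{A}}
\newcommand\vB{\boldsymbol{B}}
\newcommand\vD{\boldsymbol{D}}
\newcommand\vH{\boldsymbol{H}}
\newcommand\vI{\boldsymbol{I}}
\newcommand\vM{\boldsymbol{M}}
\newcommand\vX{\boldsymbol{X}}
\newcommand\vY{\boldsymbol{Y}}
\newcommand\vZ{\boldsymbol{Z}}
\newcommand\va{\boldsymbol{a}}
\newcommand\vb{\boldsymbol{b}}
\newcommand\ve{\boldsymbol{e}}
\newcommand\vu{\boldsymbol{u}}
\newcommand\vy{\boldsymbol{y}}
\newcommand\vDelta{\boldsymbol{\Delta}}
\newcommand\vLambda{\boldsymbol{\Lambda}}
\newcommand\vTheta{\boldsymbol{\Theta}}
\newcommand\bbE{\mathbb{E}}
\newcommand\bbR{\mathbb{R}}
\newcommand\veps{\varepsilon}
\newcommand\T{{\scriptscriptstyle\top}}
\newcommand\norm[1]{\|#1\|}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sr}{sr}

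\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Weighted sampling of outer products when one factor is unknown}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  The sampling scheme of \citet{Hsu14} approximates $\vA\vB^\T$ to spectral
  norm error $\veps\norm{\vA}\norm{\vB}$ using the column lengths of both
  factors. This note studies what is possible without the lengths of one.
  Suppose that $\vA$ is known and has stable rank $r$, that $\vB$ has stable
  rank at most $s$ and is accessed only by reading columns, and that $\veps$
  and the failure probability $\delta$ are below absolute constants. If the
  columns are chosen in one round, then on the order of $rs/\veps^2$ must be
  read in the worst case. Advice of $c<r\wedge s$ bits reduces this by a factor
  of $c+1$, up to logarithms. With two rounds, on the order of
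  $(r\vee s)\log((r\wedge s)/\delta)/\veps^2$ columns suffice, which is Hsu's
  sample size. When $r\geq s$, this is optimal up to a constant factor, for any
  number of rounds and any estimator.
\end{abstract}

\section{Introduction}

Consider two real matrices $\vA:=[\va_1|\va_2|\dotsc|\va_n]$ and
$\vB:=[\vb_1|\vb_2|\dotsc|\vb_n]$. We know $\vA$, but must pay for each column
of $\vB$ that we read. For instance, $\va_i$ may hold the features of a data
point and $\vb_i$ a vector of costly measurements. The goal is to read at most
$m$ columns and output a matrix $\widehat{\vM}$ such that
\begin{equation}
  \label{eq:goal}
  \norm{\widehat{\vM}-\vA\vB^\T}\leq\veps\norm{\vA}\norm{\vB}
\end{equation}
with probability at least $1-\delta$, where $\norm{\cdot}$ is the spectral
norm. Write $\sr(\vM):=\norm{\vM}_F^2/\norm{\vM}^2$ for the stable rank, with
$\sr(\boldsymbol{0}):=0$. Throughout, $r:=\sr(\vA)$, and $s\geq1$ is a given
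upper bound on $\sr(\vB)$.\footnote{The symbols $\vee$ and $\wedge$ denote
maximum and minimum, and logarithms are natural. Lower bounds are for the worst
case over $\vA$ and $\vB$ of arbitrary dimensions.}

\citet{DKM06} observed that a Frobenius norm guarantee needs the lengths of only
one factor. Drawing $m$ outer products with probabilities proportional to
$\norm{\va_i}^2$ gives an unbiased estimator with
\begin{equation}
  \label{eq:frob}
  \bbE\norm{\widehat{\vM}-\vA\vB^\T}_F^2
  \leq\frac{\norm{\vA}_F^2\norm{\vB}_F^2}{m}.
\end{equation}
For constant $\delta$, this yields \eqref{eq:goal} once
\[
  m\gtrsim\frac{rs}{\veps^2}.
\]
We know of no better general bound in our setting. The coordinated sampling of
\citet{DFLM25} also has a Frobenius norm guarantee. \citet{BCW20} obtain spectral
norm bounds from the leverage scores of one factor, using additional structure
in the other.

\citet{Hsu14} samples from the average of the two length-squared distributions,
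and needs only
\begin{equation}
  \label{eq:hsu}
  m\gtrsim\frac{(r\vee s)\log((r\wedge s)/\delta)}{\veps^2}.
\end{equation}
Forming this distribution takes a pass over all of $\vB$. The distributions of
\citet{Magdon11} and \citet{CPH26} also depend on both factors. \citet{CNW16}
remove the logarithm, by dense sketching or by deterministic selection, and both
of their methods read every column.

Here we show that, without the lengths of $\vB$, the product $rs$ is unavoidable
in one round (Theorem~\ref{thm:oneround}). Even with $c<r\wedge s$ arbitrary bits
of advice about $\vB$, one needs
\[
  m\gtrsim\frac{rs}{(c+1)\veps^2},
\]
and this is tight up to logarithmic factors (Theorem~\ref{thm:advice}). A second
round, however, recovers the sample size \eqref{eq:hsu} with no advice and no
knowledge of $\norm{\vB}$ (Theorem~\ref{thm:upper}). Finally, for
$\delta\leq10^{-3}$, every algorithm without advice needs
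\[
  m\gtrsim\frac{r\log((r\wedge s)/\delta)+s}{\veps^2},
\]
however many rounds it uses (Theorem~\ref{thm:adaptive}). So for $r\geq s$, the
expression in \eqref{eq:hsu} is the complexity of the problem in all four
parameters. The lower bounds assume that $\veps\leq1/8$, and are stated for
integer $r$ and $s$.

\section{The sampling scheme and estimator}
\label{sec:scheme}

Sampling outer products from a distribution $p$ leads to the two second moment
matrices
\[
  \sum_{i=1}^n\frac{\norm{\va_i}^2}{p_i}\vb_i\vb_i^\T
  \qquad\text{and}\qquad
  \sum_{i=1}^n\frac{\norm{\vb_i}^2}{p_i}\va_i\va_i^\T.
\]
The lengths of $\vA$ let us control the first. Hsu controls the second by making
$p_i$ large wherever $\vb_i$ is long, but a small pilot sample cannot locate the
long columns of $\vB$. We use the pilot sample to find the \emph{directions} in
which the second matrix is large, and then favor every $\va_i$ that has a
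component in those directions.

Indices with $\va_i=\boldsymbol{0}$ are never drawn and are omitted from all
sums. Fix $\veps,\delta\in(0,1)$ and a parameter $\rho\in[1,r\wedge s]$. The main
case is $\rho=r\wedge s$; smaller values are used only for
Theorem~\ref{thm:advice}. Set
\[
  \alpha_i:=\frac{\norm{\va_i}^2}{\norm{\vA}_F^2},\quad
  \vu_i:=\frac{\va_i}{\norm{\va_i}},\quad
  L:=\log\frac{8\rho}{\delta},\quad
  k:=\left\lceil\frac{600\,rL}{\veps^2}\right\rceil,\quad
  \ell:=\left\lceil\frac{2500\,rsL}{\rho\veps^2}\right\rceil.
\]

In the first round, draw $I'_1,\dotsc,I'_k,I_1,\dotsc,I_k$ independently from
$\alpha$, and read these columns of $\vB$. The first $k$ of them fix a scale.
For $x>0$, let
\[
  g_i(x):=1\wedge\frac{\norm{\vb_i}^2}{x\alpha_i},
\]
and extend $g_i$ continuously to $x=0$. Define
\[
  \nu:=\min\Bigl\{x\geq0:\sum_{t=1}^kg_{I'_t}(x)\leq4L\Bigr\},
  \qquad
  \tau:=\frac{\nu}{\rho}.
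\]
For a probability vector $q$ with positive entries, let
\[
  \theta_i(q):=\frac{\norm{\vb_i}^2}{\norm{\vb_i}^2+\tau q_i},
\]
with $\theta_i(q):=0$ if $\vb_i=\boldsymbol{0}$. This number is close to one when
$q_i$ is too small for the length of $\vb_i$.

The other $k$ columns determine the distribution. Start from
$\vH_0:=\boldsymbol{0}$. For $t=1,\dotsc,k$, put
\[
  q^{(t)}_i:=\frac12\left(\alpha_i+
    \frac{\va_i^\T e^{\vH_{t-1}}\va_i}{\tr(\vA^\T e^{\vH_{t-1}}\vA)}\right),
\]
and \emph{mark} step $t$ with probability $\theta_{I_t}(q^{(t)})$. Let
$\vH_t:=\vH_{t-1}+\vu_{I_t}\vu_{I_t}^\T$ if the step is marked, and
$\vH_t:=\vH_{t-1}$ otherwise. The final distribution is
\[
  p:=\frac1k\sum_{t=1}^kq^{(t)}.
\]

In the second round, draw $J_1,\dotsc,J_\ell$ independently from $p$, read these
columns of $\vB$, and output
\[
  \widehat{\vM}:=\frac1\ell\sum_{j=1}^\ell\vX_j,
  \qquad
  \vX_j:=\frac{1-\theta_{J_j}(p)}{p_{J_j}}\,\va_{J_j}\vb_{J_j}^\T.
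\]
This is a nonnegative combination of sampled outer products. The quantities $g_i$
and $\theta_i$ are evaluated only at columns that have been read.

The ingredients have precedents. Allocating samples by estimated variances is
classical in stratified sampling; see \citet{AGS10} for a sequential version.
\citet{CLMMPS15} use a pilot sample to estimate leverage scores of a fully
accessible matrix. The update of $\vH_t$ is the matrix multiplicative weights
rule \citep{TRW05,AK07}, and the shrinkage by $1-\theta_i$ resembles the implicit
exploration of \citet{KNVM14}.

\section{The upper bounds}

\begin{theorem}
  \label{thm:upper}
  If $\sr(\vB)\leq s$, then with probability at least $1-\delta$, the estimator
  of Section~\ref{sec:scheme} satisfies \eqref{eq:goal} and at most $29\rho L$
  steps are marked. For $\rho=r\wedge s$, the number of columns read in the two
  rounds is at most
  \[
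    2k+\ell=O\left(\frac{r\vee s}{\veps^2}\log\frac{8(r\wedge s)}{\delta}\right).
  \]
\end{theorem}

The first round influences $p$ only through the set of marked steps, so a short
message can replace the adaptivity. A \emph{one-round algorithm with $c$ bits of
advice} receives $\vA$, a random seed, and a string in $\{0,1\}^c$ that may be
any function of $\vA$, $\vB$ and the seed. It then names all of the columns that
it will read.

\begin{theorem}
  \label{thm:advice}
  For $\veps\in(0,1)$ and every integer $0\leq c<r\wedge s$, there is a one-round
  algorithm with $c$ bits of advice that achieves \eqref{eq:goal} with
  probability at least $2/3$ and reads
  \[
    O\left(\frac{rs\log^3(2r/\veps)}{(c+1)\veps^2}\right)
  \]
  columns.
\end{theorem}

\begin{remark}
  The resource counted here is the number of columns read. The scheme takes
  polynomial time, but we do not claim that it is faster than other methods when
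  all of $\vB$ is at hand. The constants have not been optimized.
\end{remark}

We use three facts about symmetric matrices. The first is the Golden--Thompson
inequality $\tr e^{\vM+\vY}\leq\tr(e^{\vM}e^{\vY})$. The second is a consequence
of Lieb's concavity theorem: for fixed $\vM$ and random $\vY$,
\begin{equation}
  \label{eq:lieb}
  \bbE\tr\exp(\vM+\vY)\leq\tr\exp(\vM+\log\bbE e^{\vY}).
\end{equation}
See \citet{Tropp15} for both. The third is the Bernstein inequality of
\citet{HKZ12}. Let $\vZ_1,\dotsc,\vZ_\ell$ be i.i.d.\ with mean zero,
$\norm{\vZ_1}\leq R$, $\norm{\bbE\vZ_1^2}\leq\sigma^2$ and
$\tr\bbE\vZ_1^2\leq\kappa\sigma^2$. Then for $x>0$,
\begin{equation}
  \label{eq:bernstein}
  \Pr\left\{\Bigl\|\frac1\ell\sum_{j=1}^\ell\vZ_j\Bigr\|
    >\sqrt{\frac{2\sigma^2x}{\ell}}+\frac{Rx}{3\ell}\right\}
  \leq\frac{2\kappa x}{e^x-x-1}.
\end{equation}
The right-hand side is at most $2\kappa e^{-x/2}$ when $x\geq4$.

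The case $\vB=\boldsymbol{0}$ is trivial. Rescaling $\vA$ or $\vB$ changes neither
$q^{(t)}$ nor $\theta_i$, so we assume that $\norm{\vA}=\norm{\vB}=1$. Then
$\va_i=\sqrt{r\alpha_i}\,\vu_i$ and $\norm{\vB}_F^2\leq s$. Let
\[
  f(x):=\sum_i\alpha_ig_i(x).
\]
This function is continuous and nonincreasing on $[0,\infty)$, and
$f(x)\leq s/x$. Note also that $L>2$ and $\rho\leq e^L$.

\begin{claim}
  \label{claim:scale}
  With probability at least $1-2e^{-L}$, both $kf(\nu)\leq8L$ and
  $\nu\leq ks/L$.
\end{claim}
\begin{proof}
  Let $G(x):=\sum_{t}g_{I'_t}(x)$. For fixed $x$, this is a sum of independent
  $[0,1]$-valued variables, and its mean is $kf(x)$. It is nonincreasing in $x$.

  The first inequality is immediate if $kf(0)\leq8L$. Otherwise choose $x_1$ with
  $kf(x_1)=8L$. By the Chernoff bound, $G(x_1)>4L$ except with probability
  $e^{-L}$. In that case $\nu>x_1$, and so $kf(\nu)\leq8L$.

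  For $x_2:=ks/L$ we have $kf(x_2)\leq L$, and hence
  \[
    \Pr\{\nu>x_2\}=\Pr\{G(x_2)>4L\}\leq e^{(e-1)L-4L}\leq e^{-L}.\qedhere
  \]
\end{proof}

In the next three claims, we condition on $I'_1,\dotsc,I'_k$ and assume that both
inequalities of Claim~\ref{claim:scale} hold. Write $\bbE_{t-1}$ for expectation
given also the indices and marks of steps $1,\dotsc,t-1$. Define the potential
\[
  \Phi_t:=\rho+\tr(e^{\vH_t}-\vI).
\]
Since $\vH_t\succeq\boldsymbol{0}$ and $\rho\geq1$, we have
$e^{\norm{\vH_t}}\leq\Phi_t$ and $\tr\vH_t\leq\Phi_t$.

\begin{claim}
  \label{claim:potential}
  $\bbE\Phi_k\leq e^{33L}$.
\end{claim}
\begin{proof}
  Fix $t$, and write $\vH:=\vH_{t-1}$, $\Phi:=\Phi_{t-1}$, $q:=q^{(t)}$ and
  $\gamma_i:=\vu_i^\T e^{\vH}\vu_i$. Because
  $e^{\vu_i\vu_i^\T}=\vI+(e-1)\vu_i\vu_i^\T$, the Golden--Thompson inequality gives
  \[
    \bbE_{t-1}\Phi_t\leq\Phi+2\sum_i\alpha_i\theta_i(q)\gamma_i.
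  \]
  We bound $\theta_i(q)\gamma_i$ in two ways. First,
  $\gamma_i\leq e^{\norm{\vH}}\leq\Phi$. Second, $\vA\vA^\T\preceq\vI$ and
  $\rho\leq r$ imply
  \[
    \tr(\vA^\T e^{\vH}\vA)\leq r+\tr(e^{\vH}-\vI)\leq\frac{r\Phi}{\rho},
    \qquad\text{so}\qquad
    q_i\geq\frac{\rho\alpha_i\gamma_i}{2\Phi}.
  \]
  If $\nu>0$, it follows that
  \[
    \theta_i(q)\gamma_i\leq\frac{\norm{\vb_i}^2\gamma_i}{\tau q_i}
    \leq2\Phi\,\frac{\norm{\vb_i}^2}{\nu\alpha_i}.
  \]
  Together, the two bounds give $\theta_i(q)\gamma_i\leq2\Phi g_i(\nu)$. If
  $\nu=0$, then $\theta_i(q)=g_i(0)$, and the first bound alone gives the same
  conclusion. Therefore $\bbE_{t-1}\Phi_t\leq(1+4f(\nu))\Phi_{t-1}$, and
  \[
    \bbE\Phi_k\leq\rho e^{4kf(\nu)}\leq\rho e^{32L}\leq e^{33L}.\qedhere
  \]
\end{proof}

The next claim passes from the marked columns to all $n$ columns, including those
that are never read.

\begin{claim}
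  \label{claim:theta}
  With probability at least $1-2e^{-L}$, the matrix
  $\vTheta:=\sum_i\theta_i(p)\va_i\va_i^\T$ satisfies
  $\norm{\vTheta}\leq136\,rL/k$.
\end{claim}
\begin{proof}
  Define
  \[
    \vDelta_t:=\vH_t-\vH_{t-1},\qquad
    \vLambda_t:=\bbE_{t-1}\vDelta_t=\frac1r\sum_i\theta_i(q^{(t)})\va_i\va_i^\T,
    \qquad
    \vD_t:=\frac12\sum_{j=1}^t\vLambda_j-\vH_t.
  \]
  Each $\vDelta_t$ is an orthogonal projection, so
  \[
    \log\bbE_{t-1}e^{-\vDelta_t}=\log\bigl(\vI-(1-e^{-1})\vLambda_t\bigr)
    \preceq-\tfrac12\vLambda_t.
  \]
  By \eqref{eq:lieb} and the monotonicity of the trace exponential,
  $\bbE_{t-1}\tr e^{\vD_t}\leq\tr e^{\vD_{t-1}}$. Thus
  $\bbE\tr(e^{\vD_k}-\vI)\leq0$. We remove the dimension as in \citet{HKZ12},
  using the nonnegative function $e^x-x-1$:
  \[
    \bbE\tr(e^{\vD_k}-\vD_k-\vI)\leq-\bbE\tr\vD_k=\tfrac12\bbE\tr\vH_k
    \leq\tfrac12e^{33L},
  \]
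  where the last step uses Claim~\ref{claim:potential}. Since
  $e^x-x-1\geq e^x/2$ for $x\geq2$, Markov's inequality shows that
  $\lambda_{\max}(\vD_k)\leq34L$ except with probability $e^{-L}$. Applied to
  $e^{\norm{\vH_k}}\leq\Phi_k$, it also shows that $\norm{\vH_k}\leq34L$ except
  with probability $e^{-L}$.

  Finally, $\theta_i(q)$ is a convex function of $q$. So when both bounds hold,
  \[
    \boldsymbol{0}\preceq\vTheta\preceq\frac rk\sum_{t=1}^k\vLambda_t
    =\frac{2r}{k}(\vD_k+\vH_k)\preceq\frac{136\,rL}{k}\,\vI.\qedhere
  \]
\end{proof}

\begin{claim}
  \label{claim:marks}
  With probability at least $1-e^{-L}$, at most $29\rho L$ steps are marked.
\end{claim}
\begin{proof}
  From $q^{(t)}_i\geq\alpha_i/2$ we get $\theta_i(q^{(t)})\leq2\rho g_i(\nu)$. So,
  given the past, each step is marked with probability at most
  $2\rho f(\nu)\leq16\rho L/k$. The number $N$ of marks therefore satisfies
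  $\bbE e^N\leq e^{16(e-1)\rho L}\leq e^{28\rho L}$. Now apply Markov's inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
  Condition on the first round and the marks, and assume that the events of
  Claims~\ref{claim:scale}, \ref{claim:theta} and~\ref{claim:marks} hold. Write
  $\theta_i:=\theta_i(p)$ and $V:=rs/\rho$, so that $V\geq r$. Then
  \[
    \norm{\vTheta}\leq\frac{\veps^2}{4},\qquad
    \tau\leq\frac{ks}{\rho L}\leq\frac{601V}{\veps^2},\qquad
    \tau\norm{\vTheta}\leq136V.
  \]
  The bias of the estimator is
  \[
    \norm{\vA\vB^\T-\bbE\vX_1}
    =\Bigl\|\sum_i\theta_i\va_i\vb_i^\T\Bigr\|
    \leq\Bigl\|\sum_i\theta_i^2\va_i\va_i^\T\Bigr\|^{1/2}\norm{\vB}
    \leq\norm{\vTheta}^{1/2}\leq\frac\veps2.
  \]
  Next, $(1-\theta_i)\norm{\vb_i}^2/p_i=\tau\theta_i$ and
  $\norm{\va_i}^2/p_i\leq2r$. These give
  \begin{align*}
    \bbE\vX_1\vX_1^\T
    &=\sum_i\frac{(1-\theta_i)^2\norm{\vb_i}^2}{p_i}\va_i\va_i^\T
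      \preceq\tau\vTheta,\\
    \bbE\vX_1^\T\vX_1
    &=\sum_i\frac{(1-\theta_i)^2\norm{\va_i}^2}{p_i}\vb_i\vb_i^\T
      \preceq2r\vB\vB^\T,
  \end{align*}
  as well as $\norm{\vX_1}\leq\sqrt{2r\tau}\leq35V/\veps$ and
  $\bbE\norm{\vX_1}_F^2\leq2rs=2\rho V$. Hence the matrices
  \[
    \vZ_j:=\begin{bmatrix}
      \boldsymbol{0}&\vX_j-\bbE\vX_j\\
      (\vX_j-\bbE\vX_j)^\T&\boldsymbol{0}
    \end{bmatrix}
  \]
  satisfy the hypotheses of \eqref{eq:bernstein} with $R=70V/\veps$,
  $\sigma^2=136V$ and $\kappa=\rho$. Take $x=2L$. Except with probability
  $2\rho e^{-L}$,
  \[
    \norm{\widehat{\vM}-\bbE\vX_1}
    \leq\sqrt{\frac{544VL}{\ell}}+\frac{140VL}{3\veps\ell}
    \leq0.47\veps+0.02\veps<\frac\veps2.
  \]
  The total failure probability is at most $(5+2\rho)e^{-L}\leq\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:advice}]
  Let $\delta=1/3$, and let the seed supply all of the randomness in
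  Section~\ref{sec:scheme}. The advice is the set of marked steps if it has at
  most $29\rho L$ elements, and the empty set otherwise. There are at most
  $(k+1)^{29\rho L}$ such sets, so $C\rho\log^2(2r/\veps)$ bits are enough for an
  absolute constant $C$.

  From $\vA$, the seed and the marked set, the algorithm computes $p$ and
  $J_1,\dotsc,J_\ell$ without reading $\vB$. In one round it reads these columns
  and the columns $I'_1,\dotsc,I'_k$, which determine $\tau$. It then forms
  $\widehat{\vM}$. By Theorem~\ref{thm:upper}, it succeeds with probability at
  least $2/3$, having read $O(rs\log(2\rho)/(\rho\veps^2))$ columns.

  Choose $\rho:=c/(C\log^2(2r/\veps))$ if this is at least one; taking $C\geq3$
  ensures that $\rho\leq r\wedge s$. Otherwise $c+1=O(\log^2(2r/\veps))$, and we
  ignore the advice and use \eqref{eq:frob} with $m=\lceil3rs/\veps^2\rceil$.
\end{proof}

\section{The lower bounds}

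In this section $r$ and $s$ are positive integers and $0<\veps\leq1/8$. An
algorithm may be randomized and may output any matrix. It reads at most $m$
columns, and its guarantee must hold whenever $\sr(\vA)=r$ and $\sr(\vB)\leq s$.

\begin{theorem}
  \label{thm:oneround}
  Let $0\leq c<r\wedge s$ be an integer. A one-round algorithm with $c$ bits of
  advice that achieves \eqref{eq:goal} with probability at least $2/3$ has
  \[
    m\geq\frac{rs}{288(c+1)\veps^2}.
  \]
\end{theorem}

\begin{theorem}
  \label{thm:lengths}
  Suppose that an algorithm is given only the lengths $\norm{\va_i}$, and that
  reading index $i$ reveals the pair $(\va_i,\vb_i)$. If it achieves
  \eqref{eq:goal} with probability at least $2/3$, in any number of rounds, then
  \[
    m\geq\frac{rs}{72\veps^2}.
  \]
\end{theorem}

\begin{theorem}
  \label{thm:adaptive}
  Let $0<\delta\leq1/8$. If an algorithm is given $\vA$ and achieves
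  \eqref{eq:goal} with probability at least $1-\delta$, in any number of rounds,
  then
  \[
    m\geq\left(\frac{r}{144\veps^2}\log\frac{r\wedge s}{256\delta}\right)
    \vee\frac{s}{72\veps^2}.
  \]
\end{theorem}

\begin{remark}
  Our scheme uses two things that the scheme behind \eqref{eq:frob} does not: a
  second round, and the directions of the columns of $\vA$.
  Theorems~\ref{thm:oneround} and~\ref{thm:lengths} show that if either is
  withheld, the order $rs/\veps^2$ cannot be improved.
\end{remark}

\begin{remark}
  For $\delta\leq10^{-3}$, Theorems~\ref{thm:upper} and~\ref{thm:adaptive} match
  up to a constant factor when $s=O(r)$. When $s$ is much larger than $r$, they
  leave a gap of at most a factor $O(\log(r/\delta))$, which we have not closed.
  Theorem~\ref{thm:adaptive} makes no assertion about algorithms that are given
  the lengths $\norm{\vb_i}$.
\end{remark}

All of the examples use one family of matrices $\vA$. Let
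$w:=\lfloor1/(8\veps^2)\rfloor$, so that $w\geq8$ and $w\geq1/(9\veps^2)$. For a
positive integer $h$, split $n:=rhw$ indices into $r$ \emph{blocks} of size $hw$,
and set
\[
  \va_i:=\frac{\ve_j}{\sqrt{hw}}\in\bbR^r
  \quad\text{for every $i$ in block $j$}.
\]
Then $\vA\vA^\T=\vI$, so $\norm{\vA}=1$ and $\sr(\vA)=r$.

Our first choice of $\vB$ makes unread columns hard to guess. Let $S\subseteq[n]$
be nonempty and let $D$ be a large integer. Draw labels $z_1,\dotsc,z_n$
independently and uniformly from $[D]$, and define vectors in
$\bbR^{[n]\times[D]}$ by
\begin{equation}
  \label{eq:labels}
  \vb_i:=\ve_{(i,z_i)}\quad\text{for }i\in S,
  \qquad
  \vb_i:=\boldsymbol{0}\quad\text{for }i\notin S.
\end{equation}
Then $\norm{\vB}=1$ and $\sr(\vB)=|S|$. The set $S$ and the partition into blocks
may be random, provided that they are independent of the labels.

\begin{claim}
  \label{claim:hidden}
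  For a deterministic algorithm without advice and the input \eqref{eq:labels},
  the probability that \eqref{eq:goal} holds while some block contains at least
  $h/2$ unread elements of $S$ is at most $4/(D\veps^2)$.
\end{claim}
\begin{proof}
  Condition on the blocks, on $S$, and on everything that the algorithm has read.
  Suppose that block $j$ contains a set $U$ of at least $h/2$ unread elements of
  $S$. Row $j$ of the output is now a fixed vector $\vy$, and the labels on $U$
  are still uniform.

  Row $j$ of $\vA\vB^\T$ has norm at most one. Its restriction to the coordinates
  $(i,z_i)$, $i\in U$, has norm $\sqrt{|U|/(hw)}\geq1/\sqrt{2w}\geq2\veps$. So
  \eqref{eq:goal} requires both $\norm{\vy}\leq2$ and
  $\sum_{i\in U}y_{(i,z_i)}^2\geq\veps^2$. This sum has expectation at most
  $\norm{\vy}^2/D$, and Markov's inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:oneround}]
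  Put $t:=c+1$, $h:=\lfloor s/t\rfloor\geq s/(2t)$ and
  $g:=\lfloor r/t\rfloor\geq r/(2t)$. Divide each block into $w$ \emph{cells} of
  $h$ indices. Form $t$ disjoint groups of $g$ blocks, so that each group has $gw$
  cells. Choose one cell uniformly from each group, independently, and let $S$ be
  their union. Define $\vB$ by \eqref{eq:labels}; then $\sr(\vB)=th\leq s$.

  Suppose that $m\leq thgw/8$. Fix the seed and an advice string, which fixes the
  set of columns read. Call a cell \emph{covered} if more than half of its columns
  are read. At most $2m/h$ cells are covered. If $n_j$ of them lie in group $j$,
  then all $t$ chosen cells are covered with probability
  \[
    \prod_{j=1}^t\frac{n_j}{gw}\leq\left(\frac{2m}{thgw}\right)^t\leq4^{-t},
  \]
  by the inequality of arithmetic and geometric means. By
  Claim~\ref{claim:hidden}, the algorithm with this seed and string succeeds with
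  probability at most $4^{-t}+4/(D\veps^2)$.

  Take a union bound over the $2^c$ strings and average over the seed. However the
  advice is chosen, the success probability is at most $1/4+2^{c+2}/(D\veps^2)$,
  which is less than $2/3$ for large $D$. Therefore
  \[
    m>\frac{thgw}{8}\geq\frac{rsw}{32t}\geq\frac{rs}{288t\veps^2}.\qedhere
  \]
\end{proof}

\begin{remark}
  In this example, a linear combination of the outer products indexed by a set $Q$
  vanishes in the columns $(i,z_i)$ with $i\notin Q$. So if $Q$ is chosen from
  $\vA$ and a seed alone, the bound for $c=0$ holds even when the coefficients
  depend on all of $\vB$. In particular, coordinated sampling \citep{DFLM25} needs
  sketches of order $rs/\veps^2$ columns to guarantee \eqref{eq:goal}.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:lengths}]
  Take $h:=s$, and let $S$ consist of $s$ indices of the first block. Apply a
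  uniformly random permutation of $[n]$ to the blocks and to $S$, and then define
  $\vB$ by \eqref{eq:labels}. The lengths $\norm{\va_i}$ are all equal, so they
  reveal nothing about the permutation.

  Fix the seed, and suppose that $m\leq n/8$. Whichever new position is read next,
  its original index is uniform among those not yet encountered. So the expected
  number of elements of $S$ that are read is at most $ms/n\leq s/8$, and more than
  $s/2$ are read with probability at most $1/4$. By Claim~\ref{claim:hidden}, the
  success probability is at most $1/4+4/(D\veps^2)$, which is less than $2/3$ for
  large $D$. Hence $m>n/8=rsw/8\geq rs/(72\veps^2)$.
\end{proof}

The logarithm in Theorem~\ref{thm:adaptive} needs a different $\vB$. It arises as
in sequential support recovery \citep{MN14}: to find every nonzero block, an
algorithm must spend many reads on most of the zero blocks.

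Let $\rho:=r\wedge s$ and $h:=m+1$. Make each block \emph{active} independently
with probability $\pi:=\rho/(8r)$. In an active block $j$, choose a uniformly
random set of $h$ indices and a uniformly random sign $\zeta_j$, and put
$\vb_i:=\zeta_j\ve_j/\sqrt h$ on that set. All other columns are zero. Then
$\sr(\vB)$ is the number of active blocks, and $\norm{\vB}=1$ if there are any.
Call an active block \emph{found} if one of its nonzero columns is read, and
\emph{missed} otherwise.

\begin{claim}
  \label{claim:missed}
  Let $\lambda:=(\rho/32)e^{-16m/(rw)}$. For any deterministic algorithm, with
  probability at least $(1-e^{-\lambda})/2$, some block is missed and at most
  $\rho$ blocks are active.
\end{claim}
\begin{proof}
  Let $F$ and $N$ be the numbers of found and missed blocks. Since
  $\bbE F\leq\pi r=\rho/8$, we have $F<\rho/2$ with probability at least $3/4$.
  Condition on a transcript of reads and answers for which $F<\rho/2$. A
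  transcript constrains each block separately, so the blocks remain independent.

  Consider a block $j$ in which $n_j$ distinct columns were read, all of them
  zero. A random set of $h$ indices in the block avoids these columns with
  probability
  \[
    x_j=\prod_{l=0}^{n_j-1}\left(1-\frac{h}{hw-l}\right)
    \geq\left(1-\frac2w\right)^{n_j}\geq e^{-4n_j/w},
  \]
  because $n_j\leq h\leq hw/2$ and $w\geq8$. The conditional probability that the
  block is active is $\pi x_j/(1-\pi+\pi x_j)$, which lies between $\pi x_j$ and
  $\pi$.

  More than $r/2$ blocks are of this kind, and at most $r/4$ blocks receive more
  than $4m/r$ reads. Hence at least $r/4$ of them have $x_j\geq e^{-16m/(rw)}$.
  Given the transcript, therefore,
  \[
    \Pr\{N\geq1\}\geq1-\exp\left(-\frac{\pi r}{4}e^{-16m/(rw)}\right)
    =1-e^{-\lambda}.
  \]
  Conditioning further on the identity of the first missed block shows that
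  $\bbE[N-1\mid N\geq1]\leq\pi r=\rho/8$. So, given $N\geq1$, we have $N-1<\rho/2$
  with probability at least $3/4$. In that case the integer $F+N$ is less than
  $\rho+1$, and hence at most $\rho$. The claim follows because $(3/4)^2\geq1/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:adaptive}]
  Use the random matrix $\vB$ just described. By averaging, we can fix the seed so
  that, with probability at most $\delta$, $\sr(\vB)\leq s$ and the algorithm
  fails.

  On the event of Claim~\ref{claim:missed}, we have $\sr(\vB)\leq s$ and
  $\norm{\vA}=\norm{\vB}=1$. Let $j$ be the first missed block. Reversing $\zeta_j$
  preserves this event, the output, and the probability of the input. But the
  $(j,j)$ entry of $\vA\vB^\T$ is $\zeta_j/\sqrt w$, and $1/\sqrt w>\veps$. So
  \eqref{eq:goal} fails for at least one of the two signs, and
  \[
    \delta\geq\frac{1-e^{-\lambda}}{4}.
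  \]
  As $\delta\leq1/8$, this gives $\lambda\leq-\log(1-4\delta)\leq8\delta$. That is,
  \[
    m\geq\frac{rw}{16}\log\frac{\rho}{256\delta},
  \]
  which implies the first bound.

  For the second bound, repeat the proof of Theorem~\ref{thm:lengths}, permuting
  only the $sw$ indices of the first block. This leaves $\vA$ unchanged, so knowing
  $\vA$ reveals nothing about the permutation. The same argument, with $sw$ in
  place of $n$, gives $m>sw/8\geq s/(72\veps^2)$.
\end{proof}

\end{document}
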